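\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{\textit{Part #1.}} #2\par}

\title[Between First- and Second-Order SGMM]{Between First- and Second-Order SGMM:\\ A Square-Root Law for Memory and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic GMM stores a Jacobian, so its memory is quadratic in the number of parameters. We determine how much additional data is needed at every smaller memory size, down to linear. The model is a Gaussian instrumental variable regression with $d$ endogenous regressors and $d$ weak instruments of typical strength $\pi$. Up to logarithmic factors, offline 2SLS needs $d/\pi^2$ observations, and the best one-pass algorithm with $S$ bits of memory needs $d/\sqrt S$ times as many, for all $S$ between $d$ and $d^2$. In particular, every first-order method loses a factor $\sqrt d$. The lower bound covers arbitrary algorithms. It follows from a simulation theorem that converts a streaming algorithm into a few rounds of matrix--vector queries. The upper bound is attained by a new stochastic approximation scheme.
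\end{abstract}

\maketitle

\section{Introduction}

Stochastic approximation owes much of its appeal to its small memory requirement. In M-estimation with $d$ parameters, averaged stochastic gradient descent keeps two vectors of length $d$ and is asymptotically efficient \citep{PJ}. Moment restriction models have been harder to treat. The stochastic generalized method of moments (SGMM) of \citet{SGMM} matches offline GMM in one pass, but it is a second-order method. It maintains estimates of the Jacobian and the weighting matrix, which take at least $d^2$ numbers. \citet{Nguyen} extends this approach to nonlinear moments. \citet{SLIM} develop a first-order alternative in order to scale to larger models. \citet{CRHB} achieve linear memory in instrumental variable (IV) regression when two draws of the regressors are available for each value of the instruments; otherwise they store the first-stage matrix. The limit theory for online GMM holds the dimension fixed, so it does not reveal what is lost when the Jacobian is not stored.

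In this paper, we determine that loss for a benchmark model with $d$ endogenous regressors and $d$ instruments. The singular values of the first stage are at most $\pi$, and their squares have harmonic mean of order $\pi^2$. A few combinations of the coefficients may therefore be identified much less well than the rest. The instruments are weak, in the sense that $\pi$ is polynomially small in $d$. We prove that the sample size needed by the best one-pass algorithm with $S$ bits of memory is
\begin{equation}\label{law}
n^*(S)=\frac{d}{\pi^2}\cdot\frac{d}{\sqrt S},\qquad d\le S\le d^2,
\end{equation}
where both the formula and the range hold up to powers of $\log d$. The first factor is the sample size needed by offline two-stage least squares (2SLS). The second is the price of limited memory. Equivalently, the average first-stage $F$ statistic must be of order $d/\sqrt S$. Thus the quadratic memory of SGMM cannot be reduced by a power of $d$ without a polynomial increase in sample size.

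The lower bound rests on a simulation theorem. We hide a random unitary matrix in the first stage, and show that a streaming algorithm learns no more about it than an algorithm that makes about $n\pi^2/d$ rounds of matrix--vector queries, with about $S/d$ queries per round on average. We then prove a sharp lower bound on the number of rounds. For the upper bound, we run a regularized recursion and cancel the regularization bias with a random low-rank correction.

The closest earlier work is \citet{SSV}. They show that subquadratic memory slows nearly noiseless linear regression by a factor $\log\log(1/\varepsilon)$ at accuracy $\varepsilon$, and they conjecture a polynomial loss for ill-conditioned designs. \citet{OpenAI} obtains the factor $\log(1/\varepsilon)$. The law \eqref{law} gives a polynomial loss at constant accuracy, with the right exponent at every memory size, in a model where both regressors and instruments are well conditioned. \citet{DKS} prove that quadratic memory is needed to solve a linear system whose equations are each seen once. Strong memory bounds are also known for parity learning \citep{Raz}, correlation detection \citep{DS}, and convex optimization with an oracle \citep{MSSV}. Lower bounds for linear systems that assume matrix--vector access are given by \citet{BHSW} and \citet{DEM}. Our simulation follows the plan of the lifting theorems of \citet{RM} and \citet{GPW}, in which whatever has been measured too well is revealed completely. A simulation of streaming by queries is also used, in a different setting, by \citet{CHKO}.

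Section~\ref{sec:sa} presents the model and the algorithm. Section~\ref{sec:opt} establishes optimality. Section~\ref{sec:ext} discusses the scope of the results, and the Appendix contains the proofs.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for the transpose, $A^*$ for the adjoint, and $P_D$ for the orthogonal projection onto $D$. For tuples of complex matrices, $\langle A,Z\rangle=\sum_l\re\tr(A_l^*Z_l)$, $\|Z\|_F^2=\langle Z,Z\rangle$, and $\|Z\|=\max_l\|Z_l\|$. ``Uniform'' means Haar distributed. The letter $C$ denotes constants that may change from line to line, and $d$ is always sufficiently large. A quantity is \emph{negligible} if it vanishes faster than every power of $1/d$.

\section{Stochastic Approximation with Limited Memory}\label{sec:sa}

\subsection{Model}

We observe i.i.d.\ triples $(x_i,z_i,y_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with reduced form
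\begin{equation}\label{model}
x_i=G'z_i+v_i,\qquad y_i=z_i'h+e_i,\qquad h=G\beta_*.
\end{equation}

\begin{asm*}\leavevmode
\begin{enumerate}[({A}1)]
\item $z_i\sim N(0,I_d)$ is independent of $(v_i',e_i)'\sim N(0,\Omega)$, and $\frac12I\preceq\Omega\preceq2I$.
\item $\|\beta_*\|\le1$.
\item $\|G\|\le\pi$ and $\|G^{-1}\|_F\le3\sqrt d/\pi$.
\end{enumerate}
\end{asm*}

Let $\mathcal P$ be the set of laws that satisfy (A1)--(A3). Under each of them, $G=\E[z_ix_i']$ and $\beta_*$ is the unique solution of $\E[z_i(x_i'\beta-y_i)]=0$. We put
\[
\mu=n\pi^2/d.
\]
By (A3), $\pi^2/9\le\|G\|_F^2/d\le\pi^2$. Hence $\mu$ is, up to constants, the concentration parameter per instrument averaged over the $d$ first-stage regressions \citep[cf.][]{SS}.

An \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$. At time $i$, the new state is an arbitrary measurable function of $i$, the old state, the $i$-th observation, and a random seed. The estimate $\hat\beta$ is a function of the final state and the seed. The algorithm knows $d$, $n$ and $\pi$. Neither the seed nor the computation within an update counts toward its memory.

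\subsection{Sketched Extragradient Algorithm}

Choose an integer $1\le k\le\sqrt d$. Larger values use less memory and more data. Set
\[
\epsilon=1/k,\qquad s=\lceil k^{-2}d\log^6d\rceil,\qquad T=k\lceil\log^2d\rceil,\qquad B=\lceil\pi^{-2}d\log^{14}d\rceil.
\]
Draw $V\in\mathbb R^{2d\times s}$ with i.i.d.\ $N(0,1/s)$ entries. Divide the stream into consecutive batches $I_0,I_1,\ldots$ of size $B$. For $w=(\beta,\lambda)\in\mathbb R^{2d}$, define
\[
\hat f_j(w)=\frac1{\pi B}\Big(\sum_{i\in I_{2j}}x_iz_i'\lambda,\ \sum_{i\in I_{2j+1}}z_i(y_i-x_i'\beta)\Big).
\]
Let $c\in\mathbb R^s$ be a vector to be determined later. Starting from $w_0=0$, for $t=0,\ldots,2T-1$, update
\begin{subequations}\label{algo}
\begin{align}
\tilde w_t&=w_t-\tfrac14\{\hat f_{2t}(w_t)+\epsilon(w_t-Vc)\},\label{algo:a}\\
w_{t+1}&=w_t-\tfrac14\{\hat f_{2t+1}(\tilde w_t)+\epsilon(\tilde w_t-Vc)\},\label{algo:b}
\end{align}
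\end{subequations}
and let $\bar w=T^{-1}\sum_{t=T+1}^{2T}w_t$. Every iterate is an affine function of $c$, and the algorithm stores its $2d\times(s+1)$ coefficient matrix. When the stream ends, it solves the $s\times s$ linear system
\begin{equation}\label{closure}
c=V'\bar w(c).
\end{equation}
The estimate $\hat\beta$ consists of the first $d$ coordinates of $\bar w(c)$. Four coefficient matrices suffice, and each observation costs $O(ds)$ operations.

\subsection{Intuition Behind the Algorithm}

The mean of $\hat f_j(w)$ is $M(w-w_*)$, where
\[
M=\frac1\pi\begin{pmatrix}0&G'\\-G&0\end{pmatrix},\qquad w_*=(\beta_*,0).
\]
Recursion \eqref{algo} is the extragradient method of \citet{Kor}, applied to $M(w-w_*)+\epsilon(w-Vc)=0$; see \citet{Li} for its stochastic version with averaging. The ridge term makes it converge in about $k$ steps. It also biases the directions in which the singular values of $G$ are below $\pi/k$. By (A3), there are at most $9d/k^2$ such directions. Equation \eqref{closure} turns the ridge term into $\epsilon(I-VV')w$, and this matrix has mean zero. The bias is thereby exchanged for noise, which is small once $s$ exceeds $d/k^2$ by a logarithmic factor.

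\subsection{Asymptotic Properties}

\begin{thm}\label{thm:upper}
Fix $a\ge3$ and let $d^{-a}\le\pi\le d^{-3}$. The algorithm \eqref{algo}--\eqref{closure} uses at most $Ck\pi^{-2}d\log^{16}d$ observations. It can be implemented with $C_ak^{-2}d^2\log^7d$ bits so that $\|\hat\beta-\beta_*\|\to0$ in probability as $d\to\infty$, uniformly over $\mathcal P$, $k$ and $\pi$.
\end{thm}

The usual perturbation bound for linear systems does not apply, because the sampling error in the Jacobian may be much larger than its smallest singular value. We use the independence of the rows of that error instead (Lemma~\ref{lem:rice}).

\begin{remark}[Offline 2SLS]
The same lemma, applied to a single batch with $K_1=G^{-1}$, shows that offline 2SLS is consistent over $\mathcal P$ when $\pi\le d^{-3}$ and $\mu\ge\log^2d$. Here 2SLS and efficient GMM coincide, since the model is just identified.
\end{remark}

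\section{Optimality}\label{sec:opt}

\subsection{The Lower Bound}

Our main result shows that no algorithm improves on Theorem~\ref{thm:upper} by more than logarithmic factors.

\begin{thm}\label{thm:lower}
Let $\pi\le d^{-3}$ and $d\le S\le d^2$, and suppose that
\[
n\le\frac{d^2}{\pi^2\sqrt S\,\log^{15}d}.
\]
For every $S$-bit algorithm, there is a law in $\mathcal P$ with $\Omega=I$ under which
\[
\PP\big(\|\hat\beta-\beta_*\|\ge0.9\big)\ge1-C/\log d.
\]
\end{thm}

The estimate $\hat\beta=0$ has error at most one, so below this sample size the data are of almost no use. Let $n^*(S)$ be the least $n$ for which some $S$-bit algorithm satisfies $\PP(\|\hat\beta-\beta_*\|\le0.1)\ge0.9$ throughout $\mathcal P$.

\begin{cor}\label{cor}
Fix $a\ge3$, and let $d^{-a}\le\pi\le d^{-3}$ and $d\log^8d\le S\le d^2$. Then
\[
\frac{d^2}{\pi^2\sqrt S}\,\log^{-15}d\ \le\ n^*(S)\ \le\ \frac{d^2}{\pi^2\sqrt S}\,\log^{20}d.
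\]
\end{cor}

\begin{remark}
There is no conflict with efficiency results for fixed $d$, in which $\mu\to\infty$. Corollary~\ref{cor} says how large the sample must be before such approximations can hold uniformly.
\end{remark}

\subsection{Reduction to Matrix--Vector Queries}\label{sec:design}

It is convenient to use complex coordinates. Let $L=2\lceil\log d\rceil$, $p=\lfloor d/(4L)\rfloor$ and $R\le p/4$. Identify the first $2(R+Lp)$ coordinates of $\mathbb R^d$ with $H_0\oplus\cdots\oplus H_L$, where $H_0=\mathbb C^R$ and $H_l=\mathbb C^p$ for $1\le l\le L$. We use $H_{L+1}$ as a second name for $H_0$, and write $\beta_{[l]}$ for the component of $\beta$ in $H_l$.

Let $U_0=I_R$, and let $U_l:\mathbb C^R\to H_l$, $1\le l\le L+1$, be independent uniform isometries. Thus $Q=U_{L+1}$ is a uniform unitary matrix. Let $A$ be the linear map that sends $H_l$ to $H_{l+1}$ by
\[
A_l=U_{l+1}U_l^*,\qquad0\le l\le L,
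\]
and vanishes on the unused coordinates. Then $\|A\|\le1$, and $A^{L+1}$ acts on $H_0$ as $Q$. For fixed $\rho\in(0,1)$ and $h\in\mathbb R^d$, generate the data from \eqref{model} with
\begin{equation}\label{design}
G=\tfrac\pi2(I-\rho A),\qquad\Omega=I.
\end{equation}

A \emph{query algorithm} sees no data. It maintains a subspace $D\subset\mathbb C^R$, initially $\{0\}$, on which it knows $Q$. In each round it does one of two things, possibly at random. It may choose a subspace $\Delta\perp D$ and learn $Q$ on $\Delta$. Alternatively, it may choose $\Delta'\perp QD$ and learn $Q^*$ on $\Delta'$, in which case we put $\Delta=Q^*\Delta'$. It then replaces $D$ by $D\oplus\Delta$. The number of queries is the final dimension of $D$.

\begin{thm}\label{thm:sim}
Let $\pi\le d^{-3}$, $\mu\le d$ and $S\le d^2$. For a suitable absolute constant $C$, put
\[
\tau=C(1+L^{10}\mu),\qquad q=C(L+L^{10}\mu S/d),
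\]
and suppose that $q\le R/2$. Run any $S$-bit algorithm on the design \eqref{design}. Then there is a random subspace $D\subset\mathbb C^R$ with the following properties.
\begin{enumerate}[(a)]
\item $U_l^*\hat\beta_{[l]}\in D$ for $0\le l\le L$.
\item Some query algorithm with at most $\tau$ rounds and $q$ queries has a final subspace $D^\circ$ and an output $\hat\beta^\circ$ such that the laws of $(Q,D,\hat\beta)$ and $(Q,D^\circ,\hat\beta^\circ)$ are within $Cd^{-1/2}$ in total variation.
\end{enumerate}
\end{thm}

Information about $Q$ has to pass through $L$ hidden subspaces, and diffuse information decays geometrically along the way. Only directions that have been measured intensively survive. Measuring a direction in this way takes about $d/\pi^2$ observations, and about $S/d$ directions can be measured at a time.

The next lemma shows that few rounds cannot solve a linear system in $Q$, even when the number of queries is a small constant fraction of the dimension.

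\begin{lem}\label{lem:rounds}
Let $4\le\kappa\le R$ and $\gamma=(1-1/\kappa)^{1/2}$, and let $\phi=(I-\gamma Q)^{-1}b$ for a fixed unit vector $b$. Then $\|\phi\|^2/\kappa$ has mean one and variance at most $16\kappa/R$. For every query algorithm with at most $\tau$ rounds and $q\le R/2$ queries,
\[
\E\|P_D\phi\|^2\le C(\tau+\kappa q/R).
\]
\end{lem}

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:lower} applies to any class of models that contains $\mathcal P$, including classes with heteroskedastic errors or nonlinear moments. It also applies to overidentified models in which the extra instruments may be irrelevant, since an algorithm could generate such instruments from its seed. Theorem~\ref{thm:sim} does not refer to a loss function, so it transfers other round lower bounds for a uniform $Q$ as well.

The upper bound is proved only for the just-identified Gaussian model, and we have not tried to reduce the powers of $\log d$, which are too large for numerical guidance. Both bounds use $\pi\le d^{-3}$ and concern a single pass. We leave open whether \eqref{law} holds for stronger instruments, and how it changes under the reshuffled multi-epoch scheme of \citet{SGMM}.

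\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The algorithm reads $8TB$ observations, which gives the stated sample size.

\step{1}{Gaussian batches.}
A batch enters only through $B^{-1}\sum z_i(x_i',y_i)$. Given the instruments, this matrix is normal with mean $\hat\Sigma[G,h]$ and covariance $B^{-1}\hat\Sigma\otimes\Omega$, where $\hat\Sigma=B^{-1}\sum z_iz_i'$. Let $W$ be a standard Gaussian matrix. By convexity, the Kullback--Leibler divergence from the law of $[G,h]+B^{-1/2}W\Omega^{1/2}$ is at most
\[
\E\Big[\tfrac{d+1}2(\tr\hat\Sigma-d-\log\det\hat\Sigma)+\tfrac B2\|(\hat\Sigma-I)[G,h]\Omega^{-1/2}\|_F^2\Big]\le C(d^3/B+\pi^2d^2).
\]
The sum over the $8T$ batches is $o(1)$. We may therefore assume that
\begin{equation}\label{gauss}
\hat f_j(w)=M(w-w_*)+\frac1{\pi\sqrt B}\Big(\Omega_{vv}^{1/2}W_{2j}\lambda,\ W_{2j+1}\Omega^{1/2}(-\beta',1)'\Big),
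\end{equation}
where $\Omega_{vv}=\operatorname{var}(v_i)$ and the $W_j$ are independent standard Gaussian matrices.

\step{2}{The system with additive disturbances.}
Replace $\hat f_j(w)$ by its mean, and add arbitrary vectors $\xi_t^1$ and $\xi_t^2$ to the right sides of \eqref{algo:a} and \eqref{algo:b}. Put
\[
M_\epsilon=M+\epsilon I,\quad F=\epsilon M_\epsilon^{-1},\quad N=I-\tfrac14M_\epsilon+\tfrac1{16}M_\epsilon^2,\quad w_\infty=(I-F)w_*+FVc,
\]
and $\xi_t=\xi_t^2-\frac14M_\epsilon\xi_t^1$. Then
\begin{equation}\label{solved}
w_t=(I-N^t)w_\infty+\sum_{j<t}N^{t-1-j}\xi_j,\qquad\tilde w_t=w_t-\tfrac14M_\epsilon(w_t-w_\infty)+\xi_t^1.
\end{equation}
The matrix $M$ is skew-symmetric, with eigenvalues $\mathrm i\sigma$, $|\sigma|\le1$, and $\|M^{-1}\|_F^2\le18d$. With $u=(\epsilon+\mathrm i\sigma)/4$, the corresponding eigenvalue of $N$ is $\nu=(1+u^3)/(1+u)$. Since $|1+u^3|^2\le1+\frac34|u|^2$ and $|1+u|^2=1+\epsilon/2+|u|^2$,
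\[
1-|\nu|^2\ge(\epsilon+\sigma^2)/128,\qquad|1-\nu|=|u||1-u|\ge|u|/2.
\]
The first inequality shows that $\sum_{t\ge0}\|N^t\|_F^2\le Cd$ and that $\bar N=T^{-1}\sum_{t=T+1}^{2T}N^t$ is negligible. The second, together with $T\epsilon\ge1$ and summation of geometric series, gives
\[
\bar w=(I-\bar N)w_\infty+\sum_jFL_j\xi_j\qquad\text{for matrices with }\|L_j\|\le C.
\]
Thus \eqref{closure} becomes
\begin{equation}\label{closure2}
\{I-V'(I-\bar N)FV\}c=V'(I-\bar N)(I-F)w_*+\sum_jV'FL_j\xi_j.
\end{equation}

Condition on $V$, in the event of Lemma~\ref{lem:sketch}. The inverse of the matrix in braces then has Frobenius norm at most $3\sqrt s$. Let $\mathbf w$ stack all the iterates $w_t$ and $\tilde w_t$. With zero disturbances, the solution $\mathbf w^0$ has $\|\mathbf w^0\|\le C\sqrt T$, and its average satisfies $\|\bar w^0-w_*\|=o(1)$.

The linear map from the disturbances to $\mathbf w$ is a sum of two maps. The first holds $c$ fixed. By \eqref{solved}, its operator norm is at most $CT$, and its restriction to any one disturbance vector has Frobenius norm at most $C\sqrt d$. The second acts through $c$. By \eqref{closure2}, the map from the disturbances to $c$ has Frobenius norm at most $C\sqrt{sT}$. By \eqref{solved}, the map from $c$ to $\mathbf w$ has operator norm at most $C\sqrt T$. Their composition has Frobenius norm at most $CT\sqrt s\le C\sqrt d\log^5d$.

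\step{3}{Sampling noise.}
By \eqref{gauss} and Part 2, the equations \eqref{algo}--\eqref{closure} take the form
\[
\mathbf w=\mathbf w^0+\sum_jK_jW_j\ell_j(\mathbf w),\qquad\sum_j\|\ell_j(\mathbf w)\|^2\le\frac{C(T+\|\mathbf w\|^2)}{\pi^2B},
\]
where the $\ell_j$ are affine and the constant $K$ of Lemma~\ref{lem:rice} is at most $C\sqrt d\log^5d$. Apply that lemma with $\varrho=\sqrt T/\log d$. Except with probability $d^C\exp(-\log^2d/C)$, we get $\|\mathbf w-\mathbf w^0\|\le\varrho$. Hence $\|\bar w-\bar w^0\|\le1/\log d$, which proves consistency in exact arithmetic.

\step{4}{Rounding.}
The failure probability in Part 3 is negligible, so we can apply Lemma~\ref{lem:rice} polynomially many times. First apply it to the homogeneous version of \eqref{algo}--\eqref{closure}, with one added to a single equation and with $\varrho$ equal to the norm of the noiseless response. Doing this for every equation shows that the inverse of the whole linear system has norm at most $d^C$. Next apply it to \eqref{algo} with $c$ fixed at zero or at a coordinate vector. This bounds all coefficient matrices by $d^C$. The partial sums within batches are then at most $(nd)^C$, with probability tending to one.

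Round every stored number to a multiple of $(nd)^{-C'}$ after each observation. The computed solution satisfies the same linear system, with its coefficients and constant terms perturbed by at most $(nd)^{C-C'}$. For large $C'$, this changes $\bar w$ by $o(1)$. Thus $C_a\log d$ bits suffice for each of the $O(ds)$ stored numbers.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sim}}]
We condition on the seed. By appending unused observations, we may assume that $d$ divides $n$. Divide the stream into \emph{runs} of $d$ observations. The \emph{transcript} is the sequence of memory states at the ends of the runs.

\step{1}{Linearizing the likelihood.}
Let $\PP_0$ be the law of the data when $A=0$, with the same $h$. In a given run, let $\mathbf z$ and $\mathbf v$ be the $d\times d$ matrices with rows $z_i'$ and $\bar v_i'=(x_i-\frac\pi2z_i)'$. They are independent and standard Gaussian under $\PP_0$. The likelihood ratio of the run is $\exp(\langle A,\Xi\rangle-\omega/2)$, where
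\[
\Xi_l=-\frac{\pi\rho}2\sum_iz_{i[l+1]}\bar v_{i[l]}^*,\qquad\omega=\frac{\pi^2\rho^2}4\|\mathbf zA\|_F^2\le\pi^2\|\mathbf z\|_F^2.
\]
Let $\tilde\Xi=\Xi\,1\{\max(\|\mathbf z\|,\|\mathbf v\|)\le3\sqrt d\}$. The indicator vanishes with probability at most $2e^{-d/2}$. The law of $\tilde\Xi$ is symmetric, and
\[
\|\tilde\Xi\|\le9\pi d,\qquad|\langle A,\tilde\Xi\rangle|\le5\pi d^2\le1/2.
\]
So $1+\langle A,\tilde\Xi\rangle$ is a probability density with respect to $\PP_0$. The $\chi^2$ divergence of the true law from it is at most
\[
4\E_0[e^\omega-1-\omega]+4\E_0\langle A,\Xi-\tilde\Xi\rangle^2\le C(\pi^4d^4+\pi^2d^2e^{-d/4}).
\]
There are $\mu/\pi^2$ runs, so the total Kullback--Leibler divergence is at most $C/d$. At a cost of $Cd^{-1/2}$ in total variation, we assume from now on that, given $A$, the runs are independent with this linear density.

The likelihood ratio of the transcript is then $\prod_j\psi_j(A)$, where
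\[
\psi_j(A)=1+\langle A,a_j\rangle\ge1/2,\qquad a_j=\E_0[\tilde\Xi\text{ of run }j\mid\text{transcript through run }j].
\]
Conditioning on $\mathbf z$ and using symmetry gives $\E_0e^{\langle Z,\tilde\Xi\rangle}\le\exp(3\pi^2d\|Z\|_F^2)$ for every tuple $Z$. Suppose that the state after run $j$ has conditional $\PP_0$-probability $\alpha$ given the past. Jensen's inequality yields $\alpha e^{\langle Z,a_j\rangle}\le\exp(3\pi^2d\|Z\|_F^2)$, and so $\|a_j\|_F^2\le12\pi^2d\log(1/\alpha)$. There are at most $2^S$ states.\footnote{This is the argument that \citet{BHO} use to bound the Fisher information of a short message.} Therefore the predictable matrices on $H_l$,
\[
J_{j,l}=\E_0[a_{j,l}^*a_{j,l}+a_{j,l-1}a_{j,l-1}^*\mid\text{transcript through run }j-1],\qquad0\le l\le L+1,
\]
where $a_{j,-1}=a_{j,L+1}=0$, satisfy
\begin{equation}\label{fisher}
\|J_{j,l}\|\le162\pi^2d^2,\qquad\sum_l\tr J_{j,l}\le24\pi^2dS.
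\end{equation}

\step{2}{Heavily measured directions.}
Let $\theta=p^2/L^8$. Group the runs into consecutive \emph{windows} of $\lfloor\theta/(162\pi^2d^2)\rfloor$ runs, the last one possibly shorter. The number of windows is at most $C(1+L^{10}\mu)$. For $0\le l\le L+1$, treating the indices $0$ and $L+1$ separately, set $\Gamma_l^0=0$ and
\[
\Gamma_l^t=\Gamma_l^{t-1}+\Pi_l^{t-1}\Big(\sum_{j\text{ in window }t}J_{j,l}\Big)\Pi_l^{t-1}.
\]
Here $\mathcal W_l^t$ is the span of the eigenvectors of $\Gamma_l^t$ with eigenvalues above $\theta$, and $\Pi_l^t$ projects onto its orthogonal complement. The increment has norm at most $\theta$ and vanishes on $\mathcal W_l^{t-1}$. By induction and \eqref{fisher},
\begin{equation}\label{heavy}
\mathcal W_l^{t-1}\subset\mathcal W_l^t,\qquad\|\Gamma_l^t\|\le2\theta,\qquad\sum_l\dim\mathcal W_l^t\le\frac{24\mu dS}\theta\le\frac{CL^{10}\mu S}d.
\end{equation}

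Let $t(j)$ be the window containing run $j$. For a fixed set $\mathcal I$ of runs, define
\[
Z_l(\mathcal I)=\sum_{j\in\mathcal I}\Pi_{l+1}^{t(j)-1}\,\frac{a_{j,l}}{\psi_j(A)}\,\Pi_l^{t(j)-1},\qquad0\le l\le L.
\]
Given $A$, the summands are martingale differences of norm at most one. Since $\psi_j\ge1/2$, their two predictable quadratic variations are bounded by the final values of $2\Gamma_l^t$ and $2\Gamma_{l+1}^t$, and hence by $4\theta I$. The matrix Freedman inequality \citep[Corollary~1.3]{Tropp11} gives
\begin{equation}\label{freedman}
\PP(\|Z_l(\mathcal I)\|\ge u)\le2p\exp\Big(-\frac{u^2/2}{4\theta+u/3}\Big).
\end{equation}

\step{3}{Revealing the heavy directions.}
After the last window only, enlarge $\mathcal W_l^t$ by the vector $\hat\beta_{[l]}$, for $0\le l\le L$. Start from $D=\{0\}$. After each window $t$, perform two steps.
\begin{enumerate}[(i)]
\item For $l\le L/2$, reveal $U_l^*$ on $\mathcal W_l^t$ and add $U_l^*\mathcal W_l^t$ to $D$. Then reveal every $U_l$ on $D$.
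\item Repeat step (i) with the indices $l>L/2$.
\end{enumerate}
These steps belong to the analysis and do not affect the streaming algorithm. The final $D$ satisfies (a), and $\dim D\le q$ by \eqref{heavy}.

Let $\mathcal G$ consist of the transcript through window $t$ and everything revealed before one of these two steps. Let $\mathcal W_l$ be the subspace on which $U_l^*$ has already been revealed, so that $\mathcal W_l\supset\mathcal W_l^{t-1}$. Put $\mathcal K_l=(\mathcal W_l+U_lD)^\perp$. Since $U_l^*\mathcal W_l\subset D$, the restriction $Y_l=U_l|_{D^\perp}$ maps into $\mathcal K_l$. Also, $\mathcal K_0=D^\perp$, $\mathcal K_{L+1}=(QD)^\perp$, and $\dim\mathcal K_l\ge p-2q\ge p/2$ for the other $l$.

Consider the reference law under which the transcript follows $\PP_0$ and is independent of the $U_l$. Each revelation concerns a single $U_l$ and is chosen from earlier information. Hence the $U_l$ remain independent given $\mathcal G$. For $l\ge1$, multiplying $U_l$ on the left by a unitary map of $\mathcal K_l$ changes no revealed value. Thus $Y_1,\ldots,Y_{L+1}$ are conditionally independent uniform isometries under the reference law. Their actual conditional law has density proportional to $\prod_j\psi_j(A)$ with respect to this one, the product being over the runs so far. Moreover, $A_l$ equals $Y_{l+1}Y_l^*$ plus a $\mathcal G$-measurable matrix.

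\step{4}{The unrevealed part of $Q$ is nearly uniform.}
Before step (i), condition on $\mathcal G$ and also on $(Y_l)_{l\le L/2}$. This determines the subspace $\Delta$ by which $D$ will grow. Apply Lemma~\ref{lem:flat} to the chain $Y_{L/2},\ldots,Y_{L+1}$. In that lemma, the components of $\nabla\log\psi_j$ are $P_{\mathcal K_{l+1}}a_{j,l}P_{\mathcal K_l}/\psi_j$. Because $\mathcal K_l\perp\mathcal W_l^{t-1}$, every component of $Z^{(i)}$ is a compression of $Z_l(\mathcal I)$, with $\mathcal I=\{j:\chi_j=i\}$.

By \eqref{freedman} and a union bound, the moment of order $L/2+1$ of $\max_i\|Z^{(i)}\|$ is at most $(C\sqrt{\theta L})^{L/2+1}$. The expected total variation distance between the conditional law of $Q|_{D^\perp}$ and the uniform law is therefore at most
\begin{equation}\label{flat}
d^2\big(CL^3\sqrt{\theta L}/p\big)^{L/2+1}=d^2\big(C/\sqrt L\big)^{L/2+1}\le d^{-3}.
\end{equation}

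Before step (ii), use the isometries $\tilde Y_l=Y_lY_{L+1}^*$ on $(QD)^\perp$ instead. Under the reference law, $\tilde Y_0,\ldots,\tilde Y_L$ are independent and uniform. Also, $\tilde Y_{l+1}\tilde Y_l^*=Y_{l+1}Y_l^*$, and $\tilde Y_0$ is the restriction of $Q^*$. Condition on $\mathcal G$ and $(\tilde Y_l)_{l>L/2}$. This determines the subspace $\Delta'$ by which $QD$ will grow. Lemma~\ref{lem:flat}, applied to the reversed chain $\tilde Y_{L/2+1},\ldots,\tilde Y_0$, again gives \eqref{flat}. In both cases the extra conditioning is used for the current step only.

\step{5}{The query algorithm.}
Call the transcript, the successive subspaces $D$, and the values of $Q$ on them the \emph{history}. In each round, the query algorithm draws the next piece of transcript, if any, and the next subspace $\Delta$ or $\Delta'$. It draws them from their conditional law given the history in the process above, and then makes the query.

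In this simulation, $Q|_{D^\perp}$ is exactly uniform given the history and the new draw. In the actual process the same holds up to an expected error $d^{-3}$, by \eqref{flat} and convexity. So each round increases the total variation distance between the two joint laws of $Q$ and the history by at most $d^{-3}$. There are two rounds per window, hence at most $\tau\le d^2$ in all. Since $\hat\beta$ is a function of the transcript, (b) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rounds}}]\leavevmode
\step{1}{A moment bound.}
Let $Y$ be a uniform unitary matrix of order $r\ge2$, let $a,c$ be unit vectors, and let $j\ge1$. We have $\E|\tr Y^j|^2=\min(j,r)$ \citep{DE}. Invariance under conjugation gives
\[
\E|c^*Y^jc|^2=\frac{\E|\tr Y^j|^2+r}{r(r+1)}\le\frac2{r+1},\qquad\E|a^*Y^jc|^2\le\frac1{r-1}\quad\text{if }a\perp c.
\]
Thus $\E|a^*Y^jc|^2\le4/r$ in general. More generally, for $j\ge0$,
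\begin{equation}\label{contraction}
\E|a^*Y(\Theta Y)^jc|^2\le4/r\qquad\text{whenever }\|\Theta\|\le1.
\end{equation}
To see this, fix a singular value decomposition of $\Theta$ and let the singular values range over the complex unit disc. The left side is subharmonic in each of them, so its maximum is attained at a unitary $\Theta$. In that case $\Theta Y$ is uniform, and the previous bound applies.

\step{2}{An energy identity.}
At the start of a round, write $Q=\hat Q+Y$, where $\hat Q=QP_D$. Conditionally on the history and the choice of query, $Y$ is a uniform unitary map from $D^\perp$ to $(QD)^\perp$. Its law is invariant under multiplication by a scalar of modulus one. Hence the conditional mean of $\phi$ is $\hat\phi=(I-\gamma\hat Q)^{-1}b$. Put $c=P_{D^\perp}\hat\phi$. Taking squared norms in $\hat\phi-b=\gamma\hat Q\hat\phi$ gives
\begin{equation}\label{energy}
\gamma^2\|c\|^2+\|\hat\phi\|^2/\kappa=2\re b^*\hat\phi-1.
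\end{equation}
In the same way, $\|\phi\|^2/\kappa=2\re b^*\phi-1=1+2\re\sum_{j\ge1}\gamma^jb^*Q^jb$. The terms $b^*Q^jb$ are orthogonal and have mean zero, so Part 1 proves the first assertion. The right side of \eqref{energy} is the conditional mean of $\|\phi\|^2/\kappa$. Writing $c_t$ for the value of $c$ in round $t$, Doob's inequality gives $\E\max_t\|c_t\|^2\le C$.

\step{3}{Progress in one round.}
Let $\Theta$ be the restriction of $P_{D^\perp}(I-\gamma\hat Q)^{-1}$ to $(QD)^\perp$. If $u\perp QD$ and $f=u+\gamma\hat Qf$, then $\|f\|^2=\|u\|^2+\gamma^2\|P_Df\|^2$. Hence $\|\Theta\|\le1$. The resolvent identity yields
\[
P_{D^\perp}\phi=c+\gamma\Theta\zeta,\qquad\text{where }\zeta=Y\phi=\sum_{j\ge0}\gamma^jY(\Theta Y)^jc.
\]
The terms of this series are conditionally orthogonal and have mean zero. By \eqref{contraction} with $r\ge R/2$, the conditional covariance of $\zeta$ is at most $(8\kappa\|c\|^2/R)I$.

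For a query to $Q$, we have $P_\Delta\phi=P_\Delta c+\gamma P_\Delta\Theta\zeta$. For a query to $Q^*$, we have $\|P_\Delta\phi\|=\|P_{\Delta'}\zeta\|$. In both cases, the conditional mean of $\|P_\Delta\phi\|^2$ is at most $\|c\|^2(1+8\kappa\dim\Delta/R)$. Summing over rounds gives $\E\|P_D\phi\|^2\le(\tau+8\kappa q/R)\,\E\max_t\|c_t\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Fix a unit vector $b\in H_0$. In the design of Section~\ref{sec:design}, take
\[
\kappa=\lceil L(1+L^{10}\mu)\rceil,\quad R=\Big\lfloor\frac d{\kappa L^3}\Big\rfloor,\quad\rho^{L+1}=\gamma=\sqrt{1-1/\kappa},\quad h=\frac\pi2\,\frac{0.99\,b}{\sqrt{\kappa(L+1)}}.
\]
The hypotheses give $\mu\sqrt S\le Cd/L^{15}$ and $d\le S\le d^2$. It follows that $\tau/\kappa\le C/L$ and
\[
\frac\kappa R\le\frac{C(L^5+L^{25}\mu^2)}d\le\frac CL,\qquad
\frac qR\le C\Big(\frac{L^5+L^{15}\mu}d+\frac{L^{14}\mu S+L^{24}\mu^2S}{d^2}\Big)\le\frac CL.
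\]
So Theorem~\ref{thm:sim} and Lemma~\ref{lem:rounds} apply. With probability at least $1-C/L$,
\begin{equation}\label{good}
0.99\le\|\phi\|^2/\kappa\le1.01,\qquad\|P_D\phi\|^2/\kappa\le0.01.
\end{equation}

The Neumann series for $\beta_*=G^{-1}h$ gives
\[
\beta_{*[l]}=0.99\,\{\kappa(L+1)\}^{-1/2}\rho^lU_l\phi,\qquad0\le l\le L,
\]
and $\beta_*$ vanishes on the unused coordinates. On \eqref{good}, therefore, $\|\beta_*\|\le1$. By Theorem~\ref{thm:sim}(a), $\hat\beta_{[l]}$ is orthogonal to $U_lD^\perp$. Hence, on the same event,
\[
\|\hat\beta-\beta_*\|^2\ge0.99^2\gamma^2\|P_{D^\perp}\phi\|^2/\kappa\ge0.81.
\]

It remains to check (A3). Clearly $\|G\|\le\pi$. For $|\zeta|=1$, replacing $U_l$ by $\zeta^lU_l$ replaces $A$ by $\zeta A$ without changing its law. So distinct powers of $A$ are orthogonal in mean. As a real matrix, each positive power has squared Frobenius norm $2(L+1)R$. Thus
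\[
\E\|(I-\rho A)^{-1}-I\|_F^2\le2(L+1)^2R\kappa\le Cd/L,
\]
and $\|G^{-1}\|_F\le3\sqrt d/\pi$ with probability at least $1-C/L$.

We have shown that, with probability at least $1-C/L$ over the design and the data, the law belongs to $\mathcal P$ and the error is at least $0.9$. Averaging over $A$ produces a fixed law in $\mathcal P$ with the asserted property.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Theorem~\ref{thm:upper} with $k=\lceil(C_ad^2\log^7d/S)^{1/2}\rceil\le\sqrt d$.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma expresses the decay of information along a chain of hidden subspaces. Its proof uses repeated integration by parts on the unitary group, in the spirit of the Schwinger--Dyson expansions of \citet{CGM}.

\begin{lem}\label{lem:flat}
Let $m=L/2$ and $r\le p/4$. Let $\mathcal K_0,\ldots,\mathcal K_{m+1}$ be complex inner product spaces, with $p/2\le\dim\mathcal K_l\le p$ for $1\le l\le m$ and $\dim\mathcal K_{m+1}=r$. Let $Y_l:\mathbb C^r\to\mathcal K_l$ be isometries, with $Y_0$ fixed and the others independent and uniform. Put $X=(Y_{l+1}Y_l^*)_{l=0}^m$. Let $\psi=\prod_j\psi_j$ be a finite product of real affine functions that are positive on the support of $X$, and let $\PP_\psi$ have density proportional to $\psi(X)$. Finally, let
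\[
Z^{(i)}=\sum_{j:\chi_j=i}\nabla\log\psi_j(X),\qquad0\le i\le m,
\]
where the labels $\chi_j$ are i.i.d.\ uniform on $\{0,\ldots,m\}$ and independent of the $Y_l$. Then the total variation distance between the law of $Y_{m+1}$ under $\PP_\psi$ and the uniform law is at most
\[
d^2\,\E_\psi\Big(CL^3\max_i\|Z^{(i)}\|/p\Big)^{m+1}.
\]
\end{lem}

\begin{proof}
In Parts 1 and 2, hold $Y=Y_{m+1}$ fixed. For $1\le l\le m$, write $Y_l=g_lY_l^0$ with $Y_l^0$ fixed and $g=(g_l)$ uniform on $\prod_lSU(\mathcal K_l)$. Let $\E_g$ denote integration over $g$.

\step{1}{An integration by parts operator.}
Give the group the Frobenius metric, with Laplacian $\mathcal L$. Its diameter is at most $Cd$, and its Ricci curvature is at least $p/4$ \citep[Appendix~F]{AGZ}. A lower bound $\varrho>0$ on the Ricci curvature implies $\|\nabla e^{t\mathcal L}f\|_\infty^2\le\varrho(e^{2\varrho t}-1)^{-1}\|f\|_\infty^2$ \citep[Theorem~4.7.2]{BGL}. For mean-zero $f$, it follows that $\|e^{t\mathcal L}f\|_\infty\le\min(1,Cd^2e^{-pt/4})\|f\|_\infty$. Integrating in $t$ gives
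\[
\|\mathcal L^{-1}f\|_\infty\le(CL/p)\|f\|_\infty.
\]
Neither $\mathcal L$ nor $\mathcal L^{-1}$ increases the degree of a polynomial in the real and imaginary parts of the entries of $g$.

For a fixed tuple $Z$, define
\[
\mathcal R_Zf=\big\langle\nabla_g\langle Z,X\rangle,\ \nabla_g(-\mathcal L)^{-1}(f-\E_gf)\big\rangle.
\]
This operator is linear in $Z$ and raises degrees by at most two. Integration by parts gives
\begin{equation}\label{ibp}
\E_g[fe^{\langle Z,X\rangle}]=\E_g[f]\,\E_g[e^{\langle Z,X\rangle}]+\E_g[(\mathcal R_Zf)e^{\langle Z,X\rangle}].
\end{equation}
The gradient of $\langle Z,X\rangle$ at $g$ is $(O_lg_l)_l$, where $O_l$ is the traceless skew-Hermitian part of $Z_{l-1}X_{l-1}^*-X_l^*Z_l$. Thus $\|O_l\|\le4\|Z\|$. If $f$ has degree $j$, then $t\mapsto f((e^{tO_l}g_l)_l)$ is an exponential sum with frequencies at most $4j\|Z\|$ in absolute value. By Bernstein's inequality, its derivative is at most $4j\|Z\|\|f\|_\infty$. Consequently,
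\begin{equation}\label{rbound}
\|\mathcal R_Zf\|_\infty\le(CL^2\|Z\|/p)\|f\|_\infty\qquad\text{if }\deg f\le L.
\end{equation}

\step{2}{Cancellation of low-order terms.}
Let $O$ be skew-Hermitian of order $r$, with $\|O\|\le4$. The derivative of $X$ along $t\mapsto Ye^{tO}$ at zero is $\dot X=(0,\ldots,0,YOY_m^*)$. Put $f_Z=\langle Z,\dot X\rangle$, so that $\|f_Z\|_\infty\le4r\|Z\|$.

We claim that $\E_g\langle Z,X\rangle^j$ does not depend on $Y$ when $j\le m$. Each monomial in its expansion omits one of the $m+1$ components of $X$, say $X_l$. Multiply $Y_{l+1},\ldots,Y_{m+1}$ on the right by a common unitary matrix. This changes neither the monomial nor the law of $Y_1,\ldots,Y_m$, which proves the claim. Differentiating in $Y$, we conclude that $\E_g[f_Ze^{\langle Z,X\rangle}]=O(\|Z\|^{m+1})$ as $Z\to0$.

On the other hand, applying \eqref{ibp} $m$ times gives
\[
\E_g[f_Ze^{\langle Z,X\rangle}]=\Big(\sum_{j<m}\E_g\mathcal R_Z^jf_Z\Big)\E_g[e^{\langle Z,X\rangle}]+\E_g[(\mathcal R_Z^mf_Z)e^{\langle Z,X\rangle}].
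\]
The last term is also $O(\|Z\|^{m+1})$. The sum in parentheses is a polynomial in $Z$ of degree at most $m$, so it vanishes identically.

Define the multilinear form $\mathcal M_g(Z^0,\ldots,Z^m)=(\mathcal R_{Z^m}\cdots\mathcal R_{Z^1}f_{Z^0})(g)$. We have proved
\begin{equation}\label{identity}
\E_g\langle\nabla\psi(X),\dot X\rangle=\E_g[\mathcal M_g(\nabla,\ldots,\nabla)\psi(X)]
\end{equation}
when $\psi(X)=e^{\langle Z,X\rangle}$. Comparing homogeneous terms in $Z$ proves it for powers of linear forms. These span the polynomials, so \eqref{identity} holds for our $\psi$.

\step{3}{Conclusion.}
Since each $\psi_j$ is affine,
\begin{align*}
\frac{\mathcal M_g(\nabla,\ldots,\nabla)\psi}\psi
&=\sum_{j_0,\ldots,j_m\text{ distinct}}\mathcal M_g(\nabla\log\psi_{j_0},\ldots,\nabla\log\psi_{j_m})\\
&=(m+1)^{m+1}\,\E_\chi\mathcal M_g(Z^{(0)},\ldots,Z^{(m)}).
\end{align*}
Let $\bar\psi(Y)=\E_g\psi(X)$. By \eqref{rbound}, \eqref{identity} and $4rp\le d^2$,
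\[
\Big|\frac{\partial}{\partial t}\bar\psi(Ye^{tO})\big|_{t=0}\Big|\le d^2\,\E_g\E_\chi\Big[\psi(X)\big(CL^3\max_i\|Z^{(i)}\|/p\big)^{m+1}\Big].
\]
Now let $Y$ and $e^O$ be independent and uniform, with $\|O\|\le4$. Then $Ye^O$ is an independent copy of $Y$. So the distance in question is at most $\E|\bar\psi(Ye^O)-\bar\psi(Y)|/\E\psi$. Given $O$, the matrix $Ye^{tO}$ is uniform for every $t$. Integrating the last display over $t\in[0,1]$ completes the proof.
\end{proof}

The next lemma compares a linear system with Gaussian coefficients to one with additive noise. It is a multivariate form of the transformation that \citet{Geary} used for a ratio of normal variables.

\begin{lem}\label{lem:rice}
Let $w^0\in\mathbb R^m$ and $K_1,\ldots,K_J\in\mathbb R^{m\times d}$. Let $\ell_j$ be vector-valued affine maps on $\mathbb R^m$, and let $W_j$ be independent standard Gaussian matrices with $d$ rows. The equation
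\[
w=w^0+\sum_jK_jW_j\ell_j(w)
\]
almost surely has a unique solution $\hat w$. Put $K=\max\{\|[K_1,\ldots,K_J]\|,\max_j\|K_j\|_F\}$. If $\sum_j\|\ell_j(w)\|^2\le\eta^2$ whenever $\|w-w^0\|\le\varrho$, then
\[
\PP(\|\hat w-w^0\|>\varrho)\le(m+J)\exp\{-\varrho^2/(2\eta^2K^2)\}.
\]
\end{lem}

\begin{proof}
Write $w(u)=w^0+\sum_jK_ju_j$, and abbreviate $\ell_j=\ell_j(w(u))$. The equation is equivalent to $\Phi(u)=0$, where $\Phi(u)=(u_j-W_j\ell_j)_j$. The determinant of $\nabla\Phi$ is a polynomial in the $W_j$ that equals one at zero. So there is almost surely a unique solution $\hat u$. We may assume that no $\ell_j$ ever vanishes: append a constant coordinate $\delta$ to each, and let $\delta\to0$ at the end.

For a Borel set $\mathcal B$, the Rice formula \citep[Theorem~6.2]{AW} states that
\[
\PP(\hat u\in\mathcal B)=\int_{\mathcal B}\E\big[|\det\nabla\Phi|\ \big|\ \Phi(u)=0\big]\,p_{\Phi(u)}(0)\,du,
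\]
where $p_{\Phi(u)}$ is the density of $\Phi(u)$. Let $\Psi(u)=(u_j/\|\ell_j\|)_j$, and let $\varphi$ be the standard normal density. Then $p_{\Phi(u)}(0)=\varphi(\Psi(u))\prod_j\|\ell_j\|^{-d}$. Given $\Phi(u)=0$, the rows of the $W_j$ remain independent, and $W_j$ has mean $u_j\ell_j'/\|\ell_j\|^2$. A determinant is linear in each row, so
\[
\E[\det\nabla\Phi\mid\Phi(u)=0]=\det\nabla\Psi(u)\prod_j\|\ell_j\|^d.
\]
Jensen's inequality and the area formula now give $\PP(\hat u\in\mathcal B)\ge\PP(\xi\in\Psi(\mathcal B))$ for a standard normal $\xi=(\xi_j)$.

Take $\mathcal B=\{u:\|w(u)-w^0\|\le\varrho\}$, and let $Y=[K_1\xi_1,\ldots,K_J\xi_J]$. If $\eta\|Y\|\le\varrho$, the map $w\mapsto w^0+Y(\|\ell_j(w)\|)_j$ sends the ball of radius $\varrho$ around $w^0$ into itself. By Brouwer's theorem it has a fixed point, and hence $\xi\in\Psi(\mathcal B)$. Finally, $Y$ is a Gaussian matrix series with $\max(\|\E YY'\|,\|\E Y'Y\|)=K^2$. So $\PP(\|Y\|>t)\le(m+J)e^{-t^2/(2K^2)}$ by \citet[Theorem~1.5]{Tropp12}.
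\end{proof}

\begin{lem}\label{lem:sketch}
In the notation of the proof of Theorem~\ref{thm:upper}, the following hold with probability tending to one, uniformly over $\mathcal P$ and $k$:
\begin{enumerate}[(a)]
\item $\|FV\|=\|V'F\|\le3$;
\item $\|(I-V'FV)^{-1}\|_F\le2\sqrt s$;
\item the solution of $w=(I-F)w_*+FVV'w$ satisfies $\|w-w_*\|\le1/\log d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda=\epsilon M^{-1}$ and $\delta=\|\Lambda\|_F/\sqrt s\le C/\log^3d$. The matrix $F$ is normal, with $\|F\|\le1$ and $\|F\|_F\le\|\Lambda\|_F$. Chevet's inequality gives $\E\|FV\|\le\|F\|+\|F\|_F/\sqrt s\le2$, and Gaussian concentration proves (a).

Put $E=VV'-I$. Whenever $I-\Lambda E$ is invertible, the solution in (c) is $(I-\Lambda E)^{-1}w_*$, and the Woodbury formula gives
\[
(I-V'FV)^{-1}=I+V'(I-\Lambda E)^{-1}\Lambda V.
\]
We bound the Neumann series using the estimate
\begin{equation}\label{wick}
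|\E\tr(B_1E\cdots B_jE)|\le j^js^{-j/2}\prod_i\max(\|B_i\|_F,|\tr B_i|),
\end{equation}
valid for fixed matrices $B_i$. To prove it, apply Wick's formula to the $2j$ entries of $V$. There are at most $(2j-1)!!\le j^j$ pairings. Centering removes those that join the two entries of a single factor $E$. In each remaining pairing, at most $j/2$ column indices are free, so the variances and the column sums contribute at most $s^{-j/2}$. The row sums give a product of traces of words in which each $B_i$, or its transpose, appears exactly once overall. The trace of a word of length at least two is bounded by the product of the Frobenius norms of its letters. This proves \eqref{wick}.

Since $\Lambda$ is skew-symmetric, $\tr\Lambda=0$. Thus \eqref{wick} and $VV'=I+E$ give
\begin{gather*}
\E\|(\Lambda E)^jw_*\|^2\le(2j\delta)^{2j},\qquad\E\|(\Lambda E)^j\Lambda\|_F^2\le(2j\delta)^{2j}\delta^2s,\\
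\E\|V'(\Lambda E)^j\Lambda V\|_F^2\le4s\{(2j+2)\delta\}^{2j+2}.
\end{gather*}
We use these bounds for $j\le j_0=\lceil\log d\rceil$, where $(2j+2)\delta\le C/\log^2d$. With probability tending to one, $E$ and the powers $(\Lambda E)^j$, $j\le j_0$, have norms at most $d^C$, while $(\Lambda E)^{j_0+1}$ is negligible. The Neumann series then converges, and its tail beyond $j_0$ is negligible. Summing the terms up to $j_0$ gives
\[
\|(I-\Lambda E)^{-1}w_*-w_*\|=O_P(\log^{-2}d),\qquad\|V'(I-\Lambda E)^{-1}\Lambda V\|_F=O_P(\sqrt s\log^{-2}d).
\]
This proves (b) and (c).
\end{proof}

\end{document}
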